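# The Optimal Balance of Communication and Computation in Decentralized Optimization under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized learning, the nodes of a network average a common loss over different data distributions. We study how the discrepancy between these distributions governs the numbers $N_c$ of communication steps and $N_g$ of parallel gradient steps. The loss is convex and $L$-smooth, the global objective is $\mu$-strongly convex, and $\kappa=L/\mu$. For any nondegenerate moment bound on the density ratios, we determine the achievable pairs $(N_c,N_g)$ at high accuracy, up to constant factors. The upper and lower bounds match on networks in which two quarters of the nodes are a constant fraction of the diameter $\Delta$ apart, such as cycles, stars and grids. When the $\chi^2$-divergence of the global distribution from the local ones is at most one on average, the costs per digit are characterized by

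$$N_g\gtrsim\sqrt\kappa,\qquad N_c\gtrsim\Delta\,\kappa^{1/3},\qquad N_cN_g\gtrsim\Delta\,\kappa .$$

Communication can therefore be reduced polynomially below the accelerated rate, but only by a proportional increase in computation. The upper bound comes from a new inertial Bregman method. The lower bound concerns dimension-independent guarantees with full local gradient oracles. It allows arbitrary messages and shared randomness from a finite set that does not depend on the dimension.

## 1 Introduction

A connected network of $n\ge2$ nodes seeks to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\int \ell(x;z)\,P_i(dz). \tag{1}$$

Node $i$ can evaluate $f_i$ and its gradient, and can exchange information with its neighbors. The global objective is the expected loss under $P=\frac1n\sum_iP_i$.

Berahas, Bollapragada and Gupta [5] proposed a gradient tracking framework, GTA, in which the numbers of communication and computation steps per iteration are chosen freely. Their analysis shows that additional communication improves the rate bound, but it does not establish a benefit from additional computation. Their experiments do show such a benefit, and they note that the best mixture depends on the prices of the two steps. This leaves a basic question: at what rate can computation be exchanged for communication?

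The answer must depend on how different the local problems are. We measure this by the density ratios $r_i=dP/dP_i\in[0,\infty]$, which are large on data that matter globally but are rare at node $i$. We impose a bound

$$\frac1n\sum_{i=1}^n\int\varphi(r_i)\,dP\le1, \tag{2}$$

where $\varphi:[0,\infty]\to[0,\infty]$ is nondecreasing and $\varphi(1)=0$. Suitable choices of $\varphi$ express bounds on total variation and on the Kullback–Leibler, $\chi^2$ and Rényi divergences. We determine the exchange rate as a function of $\varphi$.

### 1.1 Literature Review

The cost model that prices the two steps separately goes back to [6]. When the local functions are strongly convex and otherwise unrelated, the lower bounds of Scaman et al. [20] for the two resources are attained simultaneously [14]. Ye et al. [26] come within a logarithmic factor when only $f$ is strongly convex.

Most theory that explains savings from local work assumes *additive* similarity, $\|\nabla^2f_i-\nabla^2f\|\le\delta$. Arjevani and Shamir [2] proved that order $\sqrt{\delta/\mu}$ rounds per digit are then necessary. Following [21, 27], Kovalev et al. [13] attained this bound on a star with only $O(\sqrt\kappa)$ gradients per digit, so no trade-off arises. General networks are treated in [22, 23], gradient tracking with local steps in [25], and recent developments include [10, 24]. A constant divergence between distributions is compatible with $\delta$ of order $L$. In that case these results do not improve on $\sqrt\kappa$ rounds.

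A second approach uses a local function as a Bregman kernel and assumes *relative* smoothness [3, 16]. Bregman methods cannot be accelerated in general [9]. The method of Hendrikx et al. [11] is accelerated asymptotically when the Hessian of the kernel is Lipschitz, but its worst-case bound is roughly $\sqrt\kappa$. Moreover, a bound on the $\chi^2$-divergence gives no relative smoothness constant that is independent of $\kappa$.

Our proofs use several existing ideas. Moments of density ratios are standard in importance weighting [8]. The algorithm is motivated by inertial dynamics with Hessian damping [1]. It solves its subproblems to relative accuracy, as in [13, 17], and selects a node at random, as in [28]. The lower bounds build on split chains [2, 20] and resisting oracles [7, 18]. One of them uses a smoothed maximum as a kernel, in the spirit of [9].

### 1.2 Contributions

Suppose that $\ell(\cdot;z)$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa\ge4$. Let the relative accuracy satisfy $\epsilon\le c\kappa^{-2}$, and put $\Lambda=\ln(1/\epsilon)$. With $\varphi_+=\max\{1,\varphi\}$, define for $\gamma\ge2$

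$$S(\gamma)=\gamma+\sqrt{\kappa/\varphi_+(\gamma)},\qquad S_q(\gamma)=\sqrt\gamma+\sqrt{\kappa/\varphi_+(\gamma)}. \tag{3}$$

1. For every $\gamma\ge2$, we solve (1) under (2) with $O(\Delta S(\gamma)\Lambda)$ communication steps and $O(\sqrt{\gamma\kappa}\,\Lambda)$ computation steps (Theorem 4). For quadratic losses, $S_q$ replaces $S$ (Theorem 5).

2. We prove that this curve is the entire Pareto frontier, up to constants, in the model of Section 2 (Theorem 10). This requires the nondegeneracy condition $\varphi(2)\le\kappa$ and a network with $\Delta=O(\Delta_0)$, where $\Delta_0$ is defined in Section 1.3. On other networks, the lower bound holds with $\Delta_0$ in place of $\Delta$.

3. The main algorithmic step treats functions that are smooth relative to a kernel *plus* a quadratic. We accelerate the quadratic part with no assumption on the kernel beyond smoothness and convexity (Lemma 3). This is the source of the exponent $1/3$.

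4. Given the prices of the two steps, the best point of the curve can be attained in expected cost without knowing $\varphi$ (Corollary 12).

**Table 1.** The least number of communication steps, divided by $\Delta\Lambda$, when $\Delta=O(\Delta_0)$. Divergences are those of $P$ from $P_i$, averaged over $i$.

| Bound on the shift | $\varphi(t)$ | Convex losses | Quadratic losses |
|---|---|---|---|
| Total variation $\le H$, $H\in[1/\kappa,1]$ | $(1-1/t)_+/H$ | $\sqrt{\kappa H}$ | $\sqrt{\kappa H}$ |
| Kullback–Leibler $\le1$ | $(\ln t)_+$ | $\sqrt{\kappa/\ln\kappa}$ | $\sqrt{\kappa/\ln\kappa}$ |
| $\chi^2\le1$ | $(t-1)_+$ | $\kappa^{1/3}$ | $\kappa^{1/4}$ |
| $\int r_i^{\alpha-1}dP\le2$, fixed $\alpha>1$, $\kappa\ge2^{\alpha-1}$ | $(t^{\alpha-1}-1)_+$ | $\kappa^{1/(\alpha+1)}$ | $\kappa^{1/(2\alpha)}$ |
| All $r_i\le H$, $H\ge2$ | $0$ up to $H$, then $\infty$ | $\min\{H,\sqrt\kappa\}$ | $\min\{\sqrt H,\sqrt\kappa\}$ |

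### 1.3 Notation

Norms are Euclidean. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$. The Bregman divergence of $h$ is

$$D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle .$$

The letters $c,C$ denote positive universal constants that may change between occurrences. Since $P_i\le nP$, the density $dP_i/dP$ exists, and $r_i$ is its reciprocal.

The diameter of the network is $\Delta$. We write $\Delta_0$ for the largest distance between two disjoint sets of at least $n/4$ nodes each. Complete graphs, stars, paths, cycles and planar grids all satisfy $\Delta=O(\Delta_0)$.

### 1.4 Paper Organization

Section 2 describes the model and the algorithm, and Section 3 analyzes the algorithm. Section 4 proves the lower bounds. Section 5 derives the optimal balance, and Section 6 concludes.

## 2 Algorithmic Framework

An algorithm performs a sequence of steps of two kinds.

- In a *computation step*, each node $i$ chooses one point $x$ and receives $f_i(x)$ and $\nabla f_i(x)$.
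- In a *communication step*, each node sends arbitrary messages to its neighbors.

Queries, messages and outputs are arbitrary functions of the node's history, the order of the steps so far, and a public random seed. The seed ranges over a finite set that does not depend on $d$. The order of the steps may be chosen adaptively. The network and the parameters of the problem class are known.

A pair $(N_c,N_g)$ is *achievable* for a class if some algorithm uses at most $N_c$ communication steps and $N_g$ computation steps and, on every problem of the class in every dimension, each node outputs a point $x$ with

$$\mathbb E\|x-x^*\|^2\le\epsilon^2\|x^*\|^2 .$$

The model contains GTA for all step counts and all communication matrices.

Our method runs in epochs. In each epoch, a randomly chosen leader $j$ uses the kernel $h=\gamma f_j$. Given $\gamma>0$ and an integer $T\ge1$, set

$$\rho=\frac{\mu T}{16},\qquad \delta_T=\frac{\mu T^2}{64},\qquad a_k=\frac kT,\qquad t_k=\frac{k+1}2,\qquad A_k=a_kt_k .$$

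Then $A_{k-1}=a_k(t_k-1)=A_k-a_k$. In iteration $k$, define $\zeta_k(u)=t_ku-(t_k-1)x_{k-1}$. The local operation $\mathrm{Move}_k(u,z,v)$ returns a pair $(u',z')$ satisfying

$$\nabla h(u')+\rho z'=\nabla h(u)+\rho z-v,\qquad \|\zeta_k(u')-z'\|\le\tfrac12\|\zeta_k(u')-z\|. \tag{4}$$

> **Algorithm 1: One epoch of inertial preconditioning**
>
> **Inputs:** a point $x_0$ known to all nodes, and parameters $\gamma$ and $T$.
>
> 1. Draw a leader $j$ uniformly. Set $h=\gamma f_j$ and $z_0=x_0$.
> 2. For $k=1,\dots,T$:
>    - (a) The leader computes $(y_k,\tilde z_k)=\mathrm{Move}_k(x_{k-1},z_{k-1},0)$.
>    - (b) The network evaluates $f(y_k)$ and $\nabla f(y_k)$.
>    - (c) The leader computes $(x_k,z_k)=\mathrm{Move}_k(y_k,\tilde z_k,a_k\nabla f(y_k))$.
>    - (d) The network evaluates $f(x_k)$. If $D_f(x_k,y_k)>D_h(x_k,y_k)+\frac{\delta_T}2\|x_k-y_k\|^2$, return $x_+=x_0$.
> 3. Draw an index $k$ with probability $a_k/A_T$, and broadcast $x_+=y_k$.

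**Remark.**

- **Communication.** A network evaluation is a broadcast and a summation along a shortest-path tree rooted at the leader. It takes at most $2\Delta$ communication steps and one computation step. Each message contains one vector and $O(1)$ scalars.
- **Inertia.** Step (a) uses no new gradient of $f$. It applies Euclidean momentum through the mirror map of the kernel. When $h=0$ and the moves are exact, the iteration is an accelerated gradient method.
- **Choice of leader.** The test in step (d) rejects a kernel that has too little curvature. A kernel with too much curvature is harmless on average, because $\mathbb E f_j=f$.

## 3 Convergence Analysis

We work under the following assumptions.

**Assumption 1.** Each $\ell(\cdot;z)$ is convex and has an $L$-Lipschitz gradient, and $\ell(0;\cdot)$ and $\nabla\ell(0;\cdot)$ are $P$-integrable. The function $f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge4$.

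**Assumption 2.** The distributions satisfy (2).

The first lemma converts the shift into a family of curvature bounds.

**Lemma 1.** Under Assumptions 1 and 2, at least half of the nodes $j$ satisfy, for every $\gamma\ge2$ and all $u,x$,

$$D_f(u,x)\le\gamma D_{f_j}(u,x)+\frac\delta2\|u-x\|^2, \tag{5}$$

with $\delta=2L/\varphi_+(\gamma)$.

*Proof.* At least half of the nodes have $\int\varphi(r_j)\,dP\le2$. For such a node, $P(r_j>\gamma)\le2/\varphi_+(\gamma)$. We have

$$D_f(u,x)=\int D_{\ell(\cdot;z)}(u,x)\,P(dz),$$

and the integrand lies in $[0,\frac L2\|u-x\|^2]$. On $\{r_j\le\gamma\}$, use $dP\le\gamma\,dP_j$. On the complement, use the upper bound on the integrand. ∎

The distributions enter the upper bounds only through (5). Those bounds therefore apply to any convex, $L$-smooth local functions with a $\mu$-strongly convex average, provided half of them satisfy (5). For example, replacing each $f_i$ by an empirical loss whose Hessian is uniformly within $\eta$ of it adds $(\gamma+1)\eta$ to $\delta$.

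### 3.1 General convex losses

We use the following known result. For a convex, $L'$-smooth function $\psi$ with minimizer $\hat u$, there is a method that starts at $u^\circ$, evaluates $k$ gradients, and returns $u'$ with

$$\|\nabla\psi(u')\|\le CL'\|u^\circ-\hat u\|/k^2. \tag{6}$$

It consists of an accelerated method followed by OGM-G. See [12], [19, Remark 1] and the statement in [13, Theorem 2].

**Lemma 2.** Under Assumption 1, an epoch takes $O(\Delta T)$ communication steps and $O(T+\sqrt{\gamma\kappa})$ computation steps.

*Proof.* To implement $\mathrm{Move}_k(u,z,v)$, let $u^\circ$ solve $\zeta_k(u^\circ)=z$, and put

$$\psi(x)=h(x)+\frac{\rho t_k}2\|x-u^\circ\|^2-\langle\nabla h(u)-v,x\rangle .$$

This function is $\rho t_k$-strongly convex and $(\gamma L+\rho t_k)$-smooth. By (6), $O(1+\sqrt{\gamma L/(\rho t_k)})$ gradients give a point $u'$ with

$$\|\nabla\psi(u')\|\le\tfrac13\rho t_k\|u^\circ-\hat u\| .$$

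Strong convexity gives $\|u'-\hat u\|\le\frac13\|u^\circ-\hat u\|$, and so $\|u'-u^\circ\|\ge\frac23\|u^\circ-\hat u\|$.

Define $z'$ by the equation in (4). Then $\nabla\psi(u')=\rho(\zeta_k(u')-z')$, and

$$\|\zeta_k(u')-z'\|\le\tfrac12t_k\|u'-u^\circ\|=\tfrac12\|\zeta_k(u')-z\| ,$$

as required. The total number of computation steps is of order

$$\sum_{k\le T}\Big(1+\sqrt{\gamma\kappa/(Tk)}\Big)=O(T+\sqrt{\gamma\kappa}).$$

The communication count follows from the Remark. ∎

The next lemma is the main estimate. Define

$$\Psi(u,z)=D_h(x^*,u)+\frac\rho2\|z-x^*\|^2,\qquad V_k=A_k(f(x_k)-f^*)+\Psi(x_k,z_k).$$

**Lemma 3.** Under Assumption 1, if iteration $k$ passes the test in step (d), then

$$V_k+a_kD_f(x^*,y_k)\le V_{k-1}.$$

*Proof.* We omit the index $k$ from $a$, $t$, $\zeta$, $y$ and $\tilde z$. Consider one move from $(u,z)$ to $(u',z')$, and write $b=\nabla h(u')-\nabla h(u)$. For any point $x$, the three-point identity reads

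$$\langle b,u'-x\rangle=D_h(x,u')-D_h(x,u)+D_h(u',u).$$

We also have

$$2\langle z'-z,\zeta(u')-x^*\rangle=\|z'-x^*\|^2-\|z-x^*\|^2+\|\zeta(u')-z\|^2-\|\zeta(u')-z'\|^2 .$$

By (4), $v+b+\rho(z'-z)=0$. Take the inner product of this equation with

$$\zeta(u')-x^*=(u'-x^*)+(t-1)(u'-x_{k-1}).$$

Put $\widehat\Psi(u,z)=\Psi(u,z)+(t-1)D_h(x_{k-1},u)$. The two identities and the inequality in (4) yield

$$\widehat\Psi(u',z')-\widehat\Psi(u,z)\le-\langle v,\zeta(u')-x^*\rangle-tD_h(u',u)-\frac{3\rho}8\|\zeta(u')-z\|^2. \tag{7}$$

Let $\sigma_1=\|\zeta(y)-z_{k-1}\|$ and $\sigma_2=\|\zeta(x_k)-\tilde z\|$. By (4),

$$t^2\|x_k-y\|^2=\|\zeta(x_k)-\zeta(y)\|^2\le(\sigma_2+\sigma_1/2)^2\le\tfrac54(\sigma_1^2+\sigma_2^2).$$

Now add (7) for the two moves. The function $\widehat\Psi$ equals $\Psi$ at $(x_{k-1},z_{k-1})$ and is at least $\Psi$ everywhere. Hence

$$\Psi(x_k,z_k)-\Psi(x_{k-1},z_{k-1})\le-a\langle\nabla f(y),\zeta(x_k)-x^*\rangle-tD_h(x_k,y)-\frac{\rho t^2}4\|x_k-y\|^2. \tag{8}$$

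Since $a\zeta(x_k)=A_kx_k-A_{k-1}x_{k-1}$ and $D_f(x_{k-1},y)\ge0$,

$$a\langle\nabla f(y),\zeta(x_k)-x^*\rangle\ge A_k(f(x_k)-f^*)-A_{k-1}(f(x_{k-1})-f^*)+aD_f(x^*,y)-A_kD_f(x_k,y). \tag{9}$$

Finally, $A_k\le t$ because $k\le T$, and $A_k\delta_T/2\le\rho t^2/4$ because $k\le2t$. The test therefore gives

$$A_kD_f(x_k,y)\le tD_h(x_k,y)+\frac{\rho t^2}4\|x_k-y\|^2 .$$

Combining this with (8) and (9) proves the lemma. ∎

If every test is passed, then $A_T=(T+1)/2$ and $\rho=4\delta_T/T$ give

$$f(x_T)-f^*\le\frac{2D_h(x^*,x_0)}{T}+\frac{4\delta_T\|x_0-x^*\|^2}{T^2}.$$

The Bregman term decays at the unaccelerated rate, and the Euclidean term at the accelerated rate.

**Theorem 4.** Suppose that Assumption 1 holds, $\gamma\le T/16$, and at least half of the nodes satisfy (5) with some $\delta\le\delta_T$. Then

$$\mathbb E\,D_f(x^*,x_+)\le\tfrac34D_f(x^*,x_0). \tag{10}$$

Consequently, under Assumptions 1 and 2, for every $\gamma\ge2$ and $\epsilon\le\kappa^{-2}$, there is an achievable pair with

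$$N_c\le C\Delta S(\gamma)\Lambda,\qquad N_g\le C\sqrt{\gamma\kappa}\,\Lambda .$$

*Proof.* A leader satisfying (5) passes every test, so the epoch is rejected with probability at most $1/2$. For any leader that passes, summing Lemma 3 gives

$$\sum_{k=1}^T a_kD_f(x^*,y_k)\le V_0 .$$

Averaging over all leaders and using strong convexity,

$$\mathbb EV_0=\gamma D_f(x^*,x_0)+\frac\rho2\|x_0-x^*\|^2\le\Big(\gamma+\frac\rho\mu\Big)D_f(x^*,x_0)\le\frac T8D_f(x^*,x_0).$$

Since $V_0\ge0$ and $A_T\ge T/2$, accepted epochs contribute at most $\frac14D_f(x^*,x_0)$ to the expectation. Rejected epochs contribute at most $\frac12D_f(x^*,x_0)$. This proves (10).

For the second claim we may assume $\gamma\le\kappa$. Otherwise, the choice $\gamma=2$ gives bounds that are no larger, up to a constant. Take $T=\lceil16S(\gamma)\rceil$, which is $O(\sqrt{\gamma\kappa})$. Lemma 1 verifies the hypothesis of (10). After $e$ epochs started from the origin,

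$$\mathbb E\|x-x^*\|^2\le\kappa(3/4)^e\|x^*\|^2 .$$

Thus $O(\Lambda)$ epochs suffice, and Lemma 2 gives the step counts. ∎

It is essential that the two terms of $S(\gamma)$ are added. The natural alternative is to regularize by $\delta/\gamma$, use Bregman gradient steps, and apply Catalyst [15]. That approach costs about $\sqrt{\gamma\delta/\mu}$ rounds per digit. Under a $\chi^2$ bound, $\delta$ is of order $L/\gamma$, so this is $\sqrt\kappa$ for every $\gamma$. In contrast, $\gamma+\sqrt{\kappa/\gamma}$ can be as small as order $\kappa^{1/3}$.

### 3.2 Quadratic losses

For quadratic losses, standard polynomial preconditioning accelerates both terms.

**Theorem 5.** Suppose that Assumptions 1 and 2 hold and every $\ell(\cdot;z)$ is quadratic. Then the step counts of Theorem 4 are achievable with $S_q$ in place of $S$.

*Proof.* As before, assume $\gamma\le\kappa$. Take $T=\lceil16S_q(\gamma)\rceil$, and draw a leader $j$ uniformly. Write $Q=\nabla^2f$, $Q_j=\nabla^2f_j$ and $\Omega=\gamma Q_j+\delta_TI$.

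A scaled Chebyshev polynomial $p$ of degree $O(1+\sqrt{\gamma\kappa}/T)$ satisfies $p(0)=1$ and $|p|\le1/3$ on $[\delta_T,\delta_T+\gamma L]$. Hence $B=\frac34(I-p(\Omega))\Omega^{-1}$ is a polynomial in $Q_j$, and

$$\Omega\preceq B^{-1}\preceq2\Omega .$$

The leader can apply $B$ using the identity $Q_jv=\nabla f_j(v)-\nabla f_j(0)$.

An epoch runs $T$ accelerated gradient iterations in the inner product defined by $B^{-1}$. It returns whichever of $x_0$ and $x_T$ has the smaller objective value. By Lemma 1, at least half of the leaders satisfy $Q\preceq\Omega$. For these leaders, the accelerated rate [4, Theorem 4.4] gives

$$f(x_T)-f^*\le4(x_0-x^*)^\top\Omega(x_0-x^*)/T^2 .$$

Also,

$$\mathbb E\Omega\preceq(\gamma+\delta_T/\mu)Q\preceq T^2Q/32 .$$

The expected gap therefore contracts by the factor $\frac12+\frac14$. An epoch takes $O(\Delta T)$ communication steps and $O(T+\sqrt{\gamma\kappa})$ computation steps. The proof concludes as for Theorem 4. ∎

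## 4 Lower Bounds

In this section we rescale the losses so that $\mu=1$ and $L=\kappa$. Fix disjoint node sets $\mathcal V_1,\mathcal V_2$ at distance $\Delta_0$, each of size at least $n/4$. For $k=1,2$, let $\omega_{ik}=n/|\mathcal V_k|$ if $i\in\mathcal V_k$, and $\omega_{ik}=0$ otherwise.

### 4.1 Chains with shortcuts

Let $s,J\ge1$ be integers, and put $m=Js$. For $\xi=(\xi_0,\dots,\xi_m)$, call $X_j=\xi_{js}$ the $j$th *hub*. A *chain* consists of differentiable functions

$$F(\xi)=\tfrac12\|\xi\|^2+G(\xi)\qquad\text{and}\qquad e_j(X_{j-1},X_j),\quad 1\le j\le J,$$

where $G$ and the *shortcuts* $e_j$ are convex. Let $E_1$ be the sum of the odd shortcuts, $E_2$ the sum of the even ones, and $E=E_1+E_2$.

We consider four properties, with parameters $\lambda\ge0$, $\gamma\ge2$ and $\tau>0$.

- **(C1)** If $\xi$ is supported on $\{0,\dots,\nu\}$, then $\nabla F(\xi)$ is supported on $\{0,\dots,\nu+1\}$. Also, $\nabla e_j(0,0)=0$.
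- **(C2)** $F$ is $\kappa/2$-smooth, and $E_1$ and $E_2$ are $\lambda$-smooth.
- **(C3)** $F-E/(\gamma-1)$ is convex.
- **(C4)** The minimizer $\xi^*$ of $F+E$ is nonzero, and $|\xi^*_m|\ge e^{-J/\tau}\|\xi^*\|/(\kappa/2+2\lambda)$.

For a matrix $U=[u_0,\dots,u_m]$ with orthonormal columns, define

$$f_i(x)=\tfrac12\|x\|^2+G_i(U^\top x),\qquad G_i=G+\omega_{i1}E_1+\omega_{i2}E_2. \tag{11}$$

The average of these functions is $1$-strongly convex, with minimizer $x^*=U\xi^*$. We say that $\mathcal V_1$ *owns* the odd shortcuts and $\mathcal V_2$ owns the even ones.

An algorithm can pass from one hub to the next by $s$ computation steps, or it can use a shortcut. Using consecutive shortcuts requires crossing the network. Given a budget $(N_c,N_g)$, we therefore choose

$$M=\lfloor N_c/\Delta_0\rfloor+1,\qquad s=\lfloor N_g/M\rfloor+1,\qquad J=4M,\qquad\tau=12M/\Lambda. \tag{12}$$

**Lemma 6.** Fix an algorithm with budget $(N_c,N_g)$ and a chain satisfying (C1). Suppose either that $s$ and $J$ are given by (12), or that $s=1$ and $J=N_g+1$. Then there exist $d$ and $U$ such that, on (11), every output is orthogonal to $u_m$, for every seed and every order of the steps.

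*Proof.* Fix an order of the steps. We assign each node a *level* $\nu$, initially zero, as follows.

- A communication step replaces the level by the maximum over the node and its neighbors.
- A computation step replaces $\nu$ by $js$ if the node owns shortcut $j=\lfloor\nu/s\rfloor+1$, and by $\nu+1$ otherwise.

Both updates are monotone in the old levels and never decrease a level. By (C1), if $\xi$ is supported on indices up to the old level of node $i$, then $\nabla G_i(\xi)$ is supported on indices up to its new level.

*All levels stay below $m$.* This is immediate when $s=1$ and $J=N_g+1$. Under (12), divide the steps into consecutive windows. Close a window as soon as it contains $\Delta_0$ communication steps or $s$ computation steps. The number of windows is at most

$$\lfloor N_c/\Delta_0\rfloor+\lfloor N_g/s\rfloor+1\le2M-1 .$$

Suppose that all levels are at most $2ks$ when a window opens. We claim that, after $n_c$ communication steps and $n_g$ computation steps of this window:

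- (i) nodes at distance greater than $n_c$ from $\mathcal V_1$ have level at most $2ks+n_g$;
- (ii) all nodes have level at most $(2k+1)s+n_g$.

A communication step preserves both statements. Before a computation step we have $n_c<\Delta_0$ and $n_g<s$. The nodes in (i) do not own shortcut $2k+1$, so their bound increases by one. They include all of $\mathcal V_2$. The remaining nodes do not own shortcut $2k+2$, so the bound in (ii) also increases by one. This proves the claim.

Each window thus raises the bound by at most $2s$. All levels are at most $2(2M-1)s<m$.

*Choice of $U$.* Consider a formal run of the algorithm. Suppose that node $i$ queries $x$ while its level changes from $\nu$ to $\nu'$. Put $\xi=(u_0^\top x,\dots,u_\nu^\top x,0,\dots,0)$, and answer with

$$\tfrac12\|x\|^2+G_i(\xi)\qquad\text{and}\qquad x+\sum_{k\le\nu'}\partial_kG_i(\xi)\,u_k .$$

By induction over the steps, the history of a node at level $\nu$ depends only on $u_0,\dots,u_\nu$.

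Choose $u_0$ arbitrarily. Given $u_0,\dots,u_{k-1}$, choose a unit vector $u_k$ orthogonal to them and to every query and output issued at a level below $k$, under every seed and every order of the steps. These vectors are already determined. Their number is bounded independently of $d$, so the choice is possible for large $d$.

With this choice, $U^\top x=\xi$ at every query. The formal answers are therefore the true oracle answers for (11). All outputs are issued below level $m$, so they are orthogonal to $u_m$. ∎

We next realize the chain as a problem with distribution shift. Every node receives a small amount of the shortcut data, and a common data point cancels its contribution.

**Lemma 7.** Let $\epsilon\le\kappa^{-2}$, and let $(N_c,N_g)$ be achievable under Assumptions 1 and 2. If a chain with parameters (12) satisfies (C1)–(C4) with $\lambda>0$, then

$$\kappa/\varphi_+(\gamma)<24\lambda .$$

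For a quadratic chain, achievability for quadratic losses is enough.

*Proof.* Suppose instead that $24\lambda\varphi_+(\gamma)\le\kappa$. Put

$$\theta=\frac1{\gamma-1}\le1,\qquad\eta=\frac\lambda\kappa,\qquad p=12\eta\le\frac12 .$$

Use four data points $0,1,2,3$, with losses

$$\ell(x;0)=\frac{\frac12\|x\|^2+(G-\theta E)(U^\top x)}{1-p},\qquad \ell(x;k)=\frac{E_k(U^\top x)}\eta\ \ (k=1,2),\qquad\ell(x;3)=0 .$$

By (C2) and (C3), these losses are convex and $\kappa$-smooth. Define

$$P_i(0)=1-p,\qquad P_i(k)=\eta(\theta+\omega_{ik})\ \ (k=1,2),\qquad P_i(3)=p-P_i(1)-P_i(2).$$

Since $\omega_{i1}+\omega_{i2}\le4$, we have $P_i(3)\ge p/2$. The expected losses are exactly the functions (11).

The ratio $r_i$ equals one at point $0$. It is at most $(1+\theta)/\theta=\gamma$ at points $1$ and $2$, and at most $2$ at point $3$. Hence every node satisfies

$$\int\varphi(r_i)\,dP\le p\,\varphi(\gamma)\le1 ,$$

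and the problem belongs to the class.

Choose $U$ by Lemma 6. We have $\kappa/2+2\lambda\le\kappa$ and $J/\tau=\Lambda/3$. By (C4), every output has error at least

$$|\xi^*_m|\ge\epsilon^{1/3}\|x^*\|/\kappa>\epsilon\|x^*\| .$$

This contradicts achievability. ∎

### 4.2 Two constructions

The first chain is quadratic and produces the trade-off. Set $K=\kappa/16$. Let $v_t=\xi_t$ when $s$ divides $t$, and $v_t=\sqrt s\,\xi_t$ otherwise. For $w\ge0$, define

$$G(\xi)=\frac K{2s}\sum_{t=1}^m(v_{t-1}-v_t)^2-\xi_0,\qquad e_j=\frac w2(X_{j-1}-X_j)^2. \tag{13}$$

**Lemma 8.** The chain (13) satisfies (C1)–(C3) with $\lambda=2w$ and

$$\gamma=\max\big\{2,\ 1+\min\{4w,\ ws^2/K\}\big\}.$$

It satisfies (C4) if $w\ge2\tau(\tau+1)$. It also satisfies (C4) if $s=1$ and $K\ge2\tau(\tau+1)$.

*Proof.* Property (C1) is clear. Since $\|v\|^2\le s\|\xi\|^2$, the function $F$ is $(1+4K)$-smooth, and $1+4K\le\kappa/2$. Shortcuts of equal parity involve disjoint coordinates, so (C2) holds.

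We have $\nabla^2E\preceq4wI\preceq4w\nabla^2F$. The Cauchy–Schwarz inequality on each segment between consecutive hubs also gives $\nabla^2E\preceq(ws^2/K)\nabla^2G$. These two bounds imply (C3).

For (C4), fix the end values $X,X'$ of one segment, and minimize

$$\frac1{2s}\sum_{t\text{ interior}}v_t^2+\frac K{2s}\sum_t(v_{t-1}-v_t)^2$$

over its interior coordinates. By symmetry, the minimum has the form

$$\frac a2(X-X')^2+\frac b2(X^2+X'^2).$$

At $(X,X')=(1,1)$ the minimum is $b$. Testing $v_t\equiv1$ shows that $0\le b\le1/2$. Replacing each $v_t$ by $|v_t|$ does not increase the expression, so the minimum $2a+b$ at $(1,-1)$ is at least $b$. Hence $a\ge0$. When $s=1$, we have $a=K$.

The hubs of $\xi^*$ therefore minimize

$$\sum_{j=0}^J\frac{b_j}2X_j^2+\frac W2\sum_{j=1}^J(X_{j-1}-X_j)^2-X_0,$$

where $1\le b_j\le2$ and $W=w+a\ge2\tau(\tau+1)$.

If $X_J=0$, the stationarity equations force all hubs to vanish, which is impossible. Working backward from $j=J$, the quantities $\varrho_j=X_{j-1}/X_j-1$ are well defined and satisfy

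$$\varrho_j=\frac{b_j}W+\frac{\varrho_{j+1}}{1+\varrho_{j+1}},\qquad\varrho_{J+1}=0 .$$

By induction,

$$0<\varrho_j\le\frac1{\tau(\tau+1)}+\frac1{\tau+1}=\frac1\tau .$$

Thus $|X_J|\ge e^{-J/\tau}|X_0|$.

Finally, the Hessian of $F+E$ has its spectrum in $[1,\kappa/2+2\lambda]$, and $\xi^*$ is the first column of its inverse. Hence $\|\xi^*\|\le1$ and $X_0\ge1/(\kappa/2+2\lambda)$. This proves (C4). ∎

The second chain shows that nonquadratic losses require more communication. Put $w=3\tau$ and $q=\tau/(1+\tau)$. Let $H_j$ be the even Huber function with $H_j(0)=0$ and

$$H_j'(t)=\max\{-q^{j-1},\ \min\{(1+\tau)t,\ q^{j-1}\}\}.$$

Define

$$\begin{aligned}G(\xi)&=\sum_{j=1}^J\big[H_j(X_{j-1}-X_j)+H_j(X_{j-1}+X_j)\big]+\frac{2+w}2X_J^2-(3+w)X_0,\\ e_j&=wH_j(X_{j-1}-X_j).\end{aligned} \tag{14}$$

**Lemma 9.** If $14(1+\tau)\le\kappa$, the chain (14) satisfies (C1)–(C4) with $\lambda=6\tau(\tau+1)$ and $\gamma=\max\{2,1+3\tau\}$.

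*Proof.* When $X_j=0$, the derivatives of the two terms in the $j$th bracket with respect to $X_j$ cancel. Together with $H_j'(0)=0$, this gives (C1).

Each bracket is $2(1+\tau)$-smooth, and each hub occurs in at most two brackets. Thus $F$ is smooth with constant

$$1+4(1+\tau)+2+w=7(1+\tau)\le\kappa/2 .$$

Each $E_k$ is $2w(1+\tau)$-smooth, which gives (C2). Since $G-E/w$ is convex, (C3) holds.

For (C4), set $X_j=q^j$ for all $j$, and set the other coordinates to zero. Then $X_{j-1}-X_j=q^{j-1}/(1+\tau)$. Hence $H_j'$ equals $q^{j-1}$ at both $X_{j-1}-X_j$ and $X_{j-1}+X_j$. For $1\le j\le J$, the derivative of $F+E$ with respect to $X_j$ is

$$q^j-wq^{j-1}+(2+w)q^j=q^{j-1}\big((3+w)q-w\big)=0 .$$

For $j=0$, it is $1+(2+w)-(3+w)=0$. This point is therefore $\xi^*$. We have $q^J\ge e^{-J/\tau}$ and $\|\xi^*\|^2\le1+\tau$, so (C4) follows. ∎

### 4.3 The frontier

**Theorem 10.** There is a universal $c>0$ with the following property. Let $\kappa\ge4$, $\varphi(2)\le\kappa$ and $\epsilon\le c\kappa^{-2}$. If $(N_c,N_g)$ is achievable under Assumptions 1 and 2, then there exists $\gamma\ge2$ such that

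$$N_c\ge c\,\Delta_0S(\gamma)\Lambda\qquad\text{and}\qquad N_g\ge c\sqrt{\gamma\kappa}\,\Lambda .$$

If the pair is achievable for quadratic losses, the same conclusion holds with $S_q$ in place of $S$.

*Proof.* **Step 1: the basic computation bound.** Use (13) with $s=1$, $w=0$ and $J=N_g+1$. All nodes then have the same function, so the problem satisfies Assumption 2 with a single data point. Let $\tau_0>0$ solve $2\tau_0(\tau_0+1)=K$, so that $\tau_0\ge c\sqrt\kappa$. Lemmas 6 and 8 give

$$\epsilon\ge e^{-(N_g+1)/\tau_0}/\kappa .$$

Hence $N_g+1\ge\tau_0\Lambda/2$. Since $\Lambda$ exceeds a sufficiently large constant,

$$N_g\ge c\sqrt\kappa\,\Lambda. \tag{15}$$

**Step 2: the quadratic chain.** From now on, use the parameters (12). Take (13) with $w=2\tau(\tau+1)$, and let $\gamma_1$ be the value given by Lemma 8. By Lemma 7,

$$\kappa/\varphi_+(\gamma_1)<48w. \tag{16}$$

If $w\le1/48$, then $\gamma_1=2$, and (16) contradicts $\varphi(2)\le\kappa$. Thus $w>1/48$. This implies $\tau>1/100$ and $w\le C\tau^2$.

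For large $\Lambda$, it follows that $M=\tau\Lambda/12\ge2$. Therefore $M\le2N_c/\Delta_0$, and

$$\tau\le24N_c/(\Delta_0\Lambda). \tag{17}$$

Suppose that $\tau\ge\sqrt\kappa$ or $\kappa<256$. Then $S_q(2)\le S(2)\le2+\sqrt\kappa\le C\tau$, and (15) and (17) prove the theorem with $\gamma=2$. We may therefore assume that $\tau<\sqrt\kappa$ and $\kappa\ge256$.

We have $\gamma_1\le2+4w$. Together with (16), this gives $S_q(\gamma_1)\le C\tau$. We also have

$$\gamma_1\kappa\le2\kappa+16ws^2,\qquad \tau s\le\tau+12N_g/\Lambda .$$

Using $\tau<\sqrt\kappa$ and (15), we obtain

$$\sqrt{\gamma_1\kappa}\le C(\sqrt\kappa+\tau s)\le CN_g/\Lambda. \tag{18}$$

In view of (17), this proves the statement for quadratic losses.

**Step 3: general losses.** The conditions $\tau<\sqrt\kappa$ and $\kappa\ge256$ imply $14(1+\tau)\le\kappa$. Apply Lemmas 9 and 7 with $\gamma_2=\max\{2,1+3\tau\}$. They give

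$$\kappa/\varphi_+(\gamma_2)\le C\tau^2 .$$

Let $\gamma=\min\{\gamma_1,\gamma_2\}$. Both candidates satisfy $\kappa/\varphi_+(\gamma_i)\le C\tau^2$, and $\gamma\le\gamma_2\le C\tau$. Hence $S(\gamma)\le C\tau$, and (17) gives the communication bound. Since $\gamma\le\gamma_1$, (18) gives the computation bound. ∎

The hard problems satisfy the moment bound at every node, not only on average. They also satisfy $dP_i/dP\le4$. Taking $\varphi\equiv0$ shows that this bound on the *reverse* ratio, on its own, does not reduce communication below order $\Delta_0\sqrt\kappa\,\Lambda$. The direction of the divergence in (2) therefore matters.

## 5 The Optimal Balance

When $\Delta=O(\Delta_0)$, Theorems 4, 5 and 10 match. We first specialize them to Rényi divergences.

**Corollary 11.** Fix $\alpha>1$. Let $\kappa\ge\max\{4,2^{\alpha-1}\}$, $\epsilon\le c\kappa^{-2}$ and $\Delta=O(\Delta_0)$. Consider the problems that satisfy Assumption 1 and

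$$\frac1n\sum_{i=1}^n\int r_i^{\alpha-1}\,dP\le2 .$$

Write $R=N_c/(\Delta\Lambda)$ and $N=N_g/\Lambda$. Up to constants depending on $\alpha$ and $\Delta/\Delta_0$, the pair $(N_c,N_g)$ is achievable if and only if

$$N\gtrsim\sqrt\kappa,\qquad R\gtrsim\kappa^{1/(\alpha+1)},\qquad RN^{\alpha-1}\gtrsim\kappa^{\alpha/2}.$$

For quadratic losses, the middle condition becomes $R\gtrsim\kappa^{1/(2\alpha)}$.

*Proof.* Let $\varphi(t)=(t^{\alpha-1}-1)_+$. Since $t^{\alpha-1}-1\le\varphi(t)\le t^{\alpha-1}$, the class contains the class defined by $\varphi$ and is contained in the class defined by $\varphi/2$.

For $\gamma\ge2$, the function $\varphi_+(\gamma)$ has order $\gamma^{\alpha-1}$. Achievability is therefore equivalent to the existence of $\gamma\ge2$ with

$$R\gtrsim\gamma+\sqrt\kappa\,\gamma^{-(\alpha-1)/2},\qquad N\gtrsim\sqrt{\gamma\kappa}.$$

These inequalities imply the three conditions. Conversely, if the three conditions hold, take $\gamma=\max\{2,(\kappa/R^2)^{1/(\alpha-1)}\}$. For quadratic losses, replace the first term $\gamma$ by $\sqrt\gamma$ and use the same choice. ∎

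The case $\alpha=2$ is the statement in the abstract, because $\chi^2(P\|P_i)=\int r_i\,dP-1$. The other rows of Table 1 follow by minimizing (3). For the Kullback–Leibler row, the same comparison of classes applies, since $\ln t\le(\ln t)_+\le\ln t+1/t$ and $\int r_i^{-1}dP=1$.

Now suppose that a communication step costs $c_c>0$ and a computation step costs $c_g>0$. Define

$$b^*=\inf_{\gamma\ge2}\big[c_c\Delta S(\gamma)+c_g\sqrt{\gamma\kappa}\big].$$

Under the hypotheses of Theorem 10, any algorithm that attains the accuracy has worst-case cost at least $c(\Delta_0/\Delta)b^*\Lambda$. The test in Algorithm 1 makes it possible to attain order $b^*\Lambda$ without prior knowledge of the shift.

**Corollary 12.** Suppose that Assumptions 1 and 2 hold and $\epsilon\le\kappa^{-2}$. There is an algorithm that knows only the network, $L$, $\mu$, $\epsilon$, $c_c$ and $c_g$, and returns $x$ with $\|x-x^*\|\le\epsilon\|x^*\|$ at expected cost $O(b^*\Lambda)$.

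*Proof.* Let $b_0=\max\{c_c\Delta,c_g\}$, so that $b_0\le b^*$. For $b=b_0,2b_0,4b_0,\dots$, run $\lceil C\Lambda\rceil$ epochs from the origin with

$$T=\lfloor b/b_0\rfloor,\qquad\gamma=\min\{T/16,\ b^2/(c_g^2\kappa)\}.$$

Stop when the resulting point satisfies $\|\nabla f(x)\|\le\epsilon\|\nabla f(0)\|/\kappa$. This test guarantees the required accuracy. By Lemma 2, a trial costs $O(b\Lambda)$.

Choose $\gamma^*\in[2,\kappa]$ that attains $b^*$ up to a constant factor. Note that $S(\gamma^*)\le2\sqrt{\gamma^*\kappa}$. Once $b\ge Cb^*$, we have $T\ge16S(\gamma^*)$ and $\gamma\ge\gamma^*$. Inequality (5) remains valid when $\gamma$ or $\delta$ increases, so (10) applies.

By Markov's inequality, each such trial gives $\|x-x^*\|\le\epsilon\|x^*\|/\kappa^2$ with probability at least $3/4$. In that event the stopping test is passed. The expected cost is therefore

$$O(b^*\Lambda)\sum_{k\ge0}2^k4^{-k}=O(b^*\Lambda).\qquad∎$$

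For a $\chi^2$-divergence of at most one and $\Delta=O(\Delta_0)$, Corollary 11 gives a simple rule. Let $\varsigma=c_c\Delta/c_g$ be the price of one network-wide synchronization, measured in gradient steps. An optimal number of computation steps per synchronization is, up to constants,

$$\min\big\{\max\{1,\varsigma\},\ \kappa^{1/3}\big\}.$$

For $1\le\varsigma\le\kappa^{1/3}$, the optimal total cost has order $\sqrt{c_cc_g\Delta\kappa}\,\Lambda$, and it is divided between the two resources in comparable parts.

## 6 Final Remarks

We have determined, up to constants and under the stated conditions on the network and the accuracy, how communication and computation can be exchanged under a moment bound on the distribution shift. A truncation level $\gamma$ for the density ratio parametrizes the frontier. Raising it reduces the mass of data that a node fails to cover, which saves communication, and it multiplies computation by $\sqrt\gamma$.

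Several questions lie outside our results. The lower bounds use high dimension and the full local gradient oracle of [5]. They do not cover access to individual data points or random queries drawn from a continuous distribution. The upper bounds use spanning trees and a leader, and we do not know whether a symmetric gossip method can attain them. Finally, on networks with $\Delta_0\ll\Delta$, the communication bounds differ by the factor $\Delta/\Delta_0$.
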